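# Chaotic Convergence of the MMSIS Conjugate Gradient Method under the Exact Line Search on a Family of Quadratics in Three Variables

Claude

*Autonomous unpublished manuscript*

***Abstract*—The MMSIS conjugate gradient method is known to converge globally under the exact line search. We determine how far this result can be strengthened to a rate. On smooth strongly convex functions with condition number $\kappa$, every iteration multiplies the function error by at most $1-1/(2\kappa)$. For every sufficiently large $\kappa$, we give a quadratic in three variables and a Cantor set of starting points from which every factor is at least $1-C/\kappa$, with $C$ an absolute constant. On this same quadratic the method is chaotic. Arbitrarily near each slow starting point there are starting points with finite termination, and others that follow, up to a constant factor, any prescribed error curve whose successive ratios are bounded away from zero and are at most $1-C/\kappa$. The results concern exact arithmetic and specially chosen starting points.**

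***Index Terms*—Conjugate gradient method, MMSIS coefficient, exact line search, lower bound, convergence rate, restart, chaos.**

## I. Introduction

Conjugate gradient methods solve the unconstrained problem $\min_{\mathbf x\in\mathbb R^n}f(\mathbf x)$ by the iteration

$$\mathbf x_{k+1}=\mathbf x_k+\alpha_k\mathbf d_k,\qquad \mathbf d_0=-\mathbf g_0,\qquad \mathbf d_k=-\mathbf g_k+\beta_k\mathbf d_{k-1}, \tag{1}$$

where $\mathbf g_k=\nabla f(\mathbf x_k)$. The step length usually comes from the exact line search

$$f(\mathbf x_k+\alpha_k\mathbf d_k)=\min_{\alpha\ge0}f(\mathbf x_k+\alpha\mathbf d_k), \tag{2}$$

or from the strong Wolfe line search

$$f(\mathbf x_{k+1})\le f(\mathbf x_k)+\delta\alpha_k\mathbf g_k^T\mathbf d_k,\qquad |\mathbf g_{k+1}^T\mathbf d_k|\le-\sigma\mathbf g_k^T\mathbf d_k, \tag{3}$$

with $0<\delta<\sigma<1$. Three choices of the coefficient are relevant here:

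$$\beta_k^{FR}=\frac{\|\mathbf g_k\|^2}{\|\mathbf g_{k-1}\|^2},\quad
\beta_k^{RMIL}=\frac{\mathbf g_k^T(\mathbf g_k-\mathbf g_{k-1})}{\|\mathbf d_{k-1}\|^2},\quad
\beta_k^{NPRP}=\frac{\|\mathbf g_k\|^2-\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}|\mathbf g_k^T\mathbf g_{k-1}|}{\|\mathbf g_{k-1}\|^2}.$$

They are due to Fletcher and Reeves [2], Rivaie et al. [3], and Zhang [4].

Malik et al. [1] combined the last two into the MMSIS coefficient. Their theorems give sufficient descent and $\liminf\|\mathbf g_k\|=0$ under (2), and under (3) with $\sigma<1/8$, but no rate. Yousif [5] and Yousif et al. [6] obtained related convergence results for coefficients bounded by a multiple of $\|\mathbf g_k\|^2/\|\mathbf d_{k-1}\|^2$. A special feature of MMSIS is that it restarts by itself when consecutive gradients are far from orthogonal, much as in the test of Powell [7].

On quadratics, restarts at fixed intervals give an orderly rate. Akaike [8] for steepest descent, and Forsythe [9] for conjugate gradients restarted every $s$ steps, showed that the reduction factor per cycle converges. Colbrook et al. [10] recently showed that the residual directions, taken every second cycle, can nevertheless fail to converge when $s\ge4$. Powell [11] proved that conjugate gradients started with a wrong direction either terminate or converge only linearly. Das Gupta et al. [12] gave lower bounds for classical coefficients on smooth strongly convex functions. Li and Wang [13] found periodic, linearly convergent orbits of cyclic steepest descent.

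Van den Doel and Ascher [14] gave numerical evidence of chaos for fast gradient methods on quadratics. Liang and Montúfar [15] proved chaos for gradient descent with large steps on nonconvex factorization problems. Convergence curves can be prescribed for linear conjugate gradients [16], GMRES [17] and restarted GMRES [18]. In those constructions the matrix depends on the curve, and its order grows with the length of the curve.

In this paper we fix the matrix $\operatorname{diag}(4/\kappa,1,4)$, with $\kappa$ sufficiently large, and vary one coordinate of the starting point. We prove that MMSIS with the exact line search then has every linear rate in $[0,1-C/\kappa]$. All of these rates occur arbitrarily near every point of a Cantor set of slow starting points. The slow end is optimal up to the value of $C$, so the worst-case iteration count has order $\kappa\log(1/\epsilon)$, as for steepest descent. Three variables are the fewest possible. We know of no published lower bound for MMSIS, nor of a published proof of chaos for a conjugate gradient formula with exact line search on a strongly convex quadratic.

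The last part of the proof uses the nested intervals of Smale's horseshoe [19]. It also keeps one coordinate bounded by choosing between two branches, an idea borrowed from the blenders of Bonatti and Díaz [20]. The main work is to find such branches in the MMSIS recursion.

Section II recalls the method. Section III proves the upper bound and constructs the example. Section IV contains numerical remarks, and Section V concludes.

## II. The MMSIS Coefficient and Its Restarts

Write $\gamma_k=\|\mathbf g_k\|^2$ and $[t]_+=\max\{t,0\}$. The coefficient of [1] is

$$\beta_k=\frac{[N_k]_+}{\|\mathbf d_{k-1}\|^2},\qquad N_k=\gamma_k-\Big(1+\frac{\|\mathbf g_k\|}{\|\mathbf g_{k-1}\|}\Big)|\mathbf g_k^T\mathbf g_{k-1}|. \tag{4}$$

**Algorithm 1.** *(MMSIS method with exact line search)*

*Step 1. Take $\mathbf x_0$, and put $k=0$ and $\mathbf d_0=-\mathbf g_0$.*

*Step 2. Stop if $\mathbf g_k=\mathbf 0$.*

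*Step 3. Find $\alpha_k$ from (2) and $\mathbf x_{k+1}$ from (1).*

*Step 4. Find $\beta_{k+1}$ from (4) and $\mathbf d_{k+1}$ from (1). Increase $k$ by one and return to Step 2.*

An index $k$ is a *restart* if $k=0$ or $\beta_k=0$. For $f(\mathbf x)=\frac12\mathbf x^TA\mathbf x$, Step 3 becomes

$$\alpha_k=\frac{\gamma_k}{\mathbf d_k^TA\mathbf d_k},\qquad \mathbf g_{k+1}=\mathbf g_k+\alpha_kA\mathbf d_k. \tag{5}$$

The method is therefore a recursion on *states*, that is, pairs $(\mathbf g,\mathbf d)$ with $\mathbf g^T\mathbf d=-\|\mathbf g\|^2$. We also use this recursion for singular $A$, provided that $\mathbf d_k^TA\mathbf d_k>0$.

For diagonal $A$, the recursion commutes with scaling of the state and with sign changes of coordinates. These operations preserve ratios of function values, and we identify states related by them.

In the two iterations after a restart, $\mathbf g_k^T\mathbf g_{k-1}=0$ identically (see Lemma 2). We call a finite run *regular* if all its gradients, denominators and numbers $N_k$ are nonzero, and if $\mathbf g_k^T\mathbf g_{k-1}\ne0$ at every other iteration. Near a regular run, the restart indices stay the same, and the iterates are smooth functions of the initial data and of $A$.

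## III. Convergence Analysis

The first lemma collects the identities that we need.

**Lemma 1.** *Under the exact line search, for $k\ge1$,*

$$\mathbf g_k^T\mathbf d_{k-1}=0,\qquad \mathbf g_k^T\mathbf d_k=-\gamma_k,\qquad \|\mathbf d_k\|^2=\gamma_k+\beta_k^2\|\mathbf d_{k-1}\|^2, \tag{6}$$

$$\mathbf g_{k+1}^T\mathbf g_k=\beta_k\,\mathbf g_{k+1}^T\mathbf d_{k-1}. \tag{7}$$

*For the recursion (5) we also have*

$$\mathbf g_{k+1}^T\mathbf d_{k-1}=\frac{\alpha_k}{\alpha_{k-1}}\big(\beta_k\gamma_{k-1}-\gamma_k+\mathbf g_k^T\mathbf g_{k-1}\big). \tag{8}$$

*Proof:* The first identity is the optimality condition of the line search. The rest of (6), and (7), follow from it and (1). By (5),

$$\mathbf g_{k+1}^T\mathbf d_{k-1}=\alpha_k\mathbf d_k^TA\mathbf d_{k-1}=\frac{\alpha_k}{\alpha_{k-1}}\mathbf d_k^T(\mathbf g_k-\mathbf g_{k-1}).$$

Substituting (1) gives (8). ■

### A. An Upper Bound for the Rate

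The following theorem is a routine quantitative form of Zoutendijk's argument [21]. It supplies the benchmark for our example.

**Theorem 1.** *Let $f$ be $\mu$-strongly convex with an $L$-Lipschitz gradient. Put $\kappa=L/\mu$ and $E_k=f(\mathbf x_k)-\min f$. Then Algorithm 1 satisfies*

$$E_{k+1}\le\Big(1-\frac1{2\kappa}\Big)E_k .$$

*Proof:* Strong convexity gives $\gamma_j\ge2\mu E_j\ge2\mu E_k$ for $j\le k$. From (4) and (6),

$$\frac{\|\mathbf d_k\|^2}{\gamma_k^2}\le\frac1{\gamma_k}+\frac1{\|\mathbf d_{k-1}\|^2}\le\frac1{\gamma_k}+\frac1{\gamma_{k-1}}\le\frac1{\mu E_k}.$$

The final bound also holds for $k=0$. The trial step $\gamma_k/(L\|\mathbf d_k\|^2)$ shows that $E_k-E_{k+1}\ge\gamma_k^2/(2L\|\mathbf d_k\|^2)\ge E_k/(2\kappa)$. ■

### B. The Iterations between Restarts

From now on,

$$f(\mathbf x)=\tfrac12\mathbf x^TA\mathbf x,\qquad A=\operatorname{diag}(\mu,1,4),\qquad B=\operatorname{diag}(1,4),\qquad 0\le\mu<1 .$$

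For $\mu>0$ the condition number is $\kappa=4/\mu$. For $\mu=0$ we consider only the recursion on states, in which the first component of the gradient never changes. A bar denotes the last two components of a vector. Put

$$\chi_1=(1-\mu)(4-\mu),\qquad \chi_2=-3(1-\mu),\qquad \chi_3=3(4-\mu).$$

The next lemma gives the three iterations after a restart in closed form.

**Lemma 2.** *Let $\mathbf d_0=-\mathbf g_0$, where $\mathbf g_0=(z_1,z_2,z_3)$ has no zero component. Put $b_i=\gamma_i/\gamma_{i-1}$ and $m=b_1/(1+b_1)$. Then $\mathbf g_0,\mathbf g_1,\mathbf g_2$ are nonzero and mutually orthogonal, and*

$$\mathbf g_2=\omega\Big(\frac1{\chi_1z_1},\frac1{\chi_2z_2},\frac1{\chi_3z_3}\Big),\qquad
\frac1\omega=\frac4{\chi_1^2z_1^2}+\frac{4\mu}{\chi_2^2z_2^2}+\frac{\mu}{\chi_3^2z_3^2}, \tag{9}$$

$$\mathbf g_3=h\big(\mathbf g_1-(1-m)\mathbf g_2\big),\qquad h=\frac{mb_2}{4\mu\alpha_0\alpha_1^2+m^2b_2}. \tag{10}$$

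*Moreover, $N_3<0$, so that $k=3$ is a restart, whenever*

$$\frac{4\mu\alpha_0\alpha_1^2}{b_1}+m(1-m)b_2>1. \tag{11}$$

*If $\mu>0$, then $2f(\mathbf x_2)=\omega/(4\mu)$. If $\mu=0$, then*

$$\mathbf g_2=\Big(z_1,-\frac{4z_1^2}{3z_2},\frac{z_1^2}{3z_3}\Big),\qquad \bar{\mathbf d}_2=-m\bar{\mathbf g}_2,\qquad h=\frac1m. \tag{12}$$

*Proof:* Since $\mathbf g_1^T\mathbf g_0=0$, we have $\beta_1=b_1$. The first two steps are thus those of linear conjugate gradients [16], and the three gradients are orthogonal. Each of $\mathbf g_1,\mathbf g_2,\mathbf d_1$ is a nonzero polynomial in $A$ of degree at most two applied to $\mathbf g_0$, so none vanishes. The polynomial for $\mathbf d_1$ is linear, so $\bar{\mathbf d}_1\ne\mathbf 0$ and the second step is defined even for $\mu=0$.

The numbers $\chi_i$ are the derivatives of $\prod_j(\lambda-\lambda_j)$ at the eigenvalues $\lambda_i$ of $A$. Hence $\sum1/\chi_i=\sum\lambda_i/\chi_i=0$. Orthogonality of $\mathbf g_2$ to $\mathbf g_0$ and $A\mathbf g_0$ now gives the form of $\mathbf g_2$ in (9).

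For $\mu>0$, the vector $A^{-1}(\mathbf g_2-\mathbf g_0)$ lies in the span of $\mathbf g_0$ and $\mathbf g_1$. Therefore

$$\mathbf g_2^TA^{-1}\mathbf g_2=\mathbf g_2^TA^{-1}\mathbf g_0=\omega\sum_i\frac1{\lambda_i\chi_i}=\frac{\omega}{4\mu}.$$

This gives $\omega$ and $f(\mathbf x_2)$. Formula (9) extends to $\mu=0$ by continuity.

Next, $\|\mathbf d_1\|^2=\gamma_1(1+b_1)$, so $\beta_2=(1-m)b_2$. Thus $\mathbf d_2=\hat{\mathbf d}-mb_2\mathbf d_1$, where $\hat{\mathbf d}=-\mathbf g_2+b_2\mathbf d_1$ is the linear conjugate gradient direction. It is conjugate to $\mathbf d_0$ and $\mathbf d_1$, so for some scalar $\nu$,

$$A\mathbf d_0=\frac{\mathbf g_1-\mathbf g_0}{\alpha_0},\qquad A\mathbf d_1=\frac{\mathbf g_2-\mathbf g_1}{\alpha_1},\qquad A\hat{\mathbf d}=-\nu\mathbf g_2 .$$

Taking determinants in the basis $\mathbf g_0,\mathbf g_1,\mathbf g_2$ gives $\nu=4\mu\alpha_0\alpha_1$. It follows that $1/\alpha_2=\nu+m^2b_2/\alpha_1$, and substitution in (5) gives (10). If $\mu=0$, then $A\hat{\mathbf d}=\mathbf 0$. Hence $b_2\bar{\mathbf d}_1=\bar{\mathbf g}_2$, which completes (12).

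Finally, $|\mathbf g_3^T\mathbf g_2|=h(1-m)\gamma_2$ and $\|\mathbf g_3\|\ge h(1-m)\|\mathbf g_2\|$. Consequently

$$N_3\le h^2\gamma_1-h(1-m)\gamma_2=h\gamma_1\big(h-(1-m)b_2\big),$$

which is negative under (11). ■

We next consider states that almost point along the first axis. Their evolution is described by the following functions of $y>0$:

$$a=\frac{1+4y^2}{1+y^2},\qquad r=\frac{3y}{1+4y^2},\qquad \Theta=\frac{(3+r)a^2}4,\qquad \vartheta=\frac{[1-\Theta]_+}{1+r^2},$$

$$P=\frac{8y^2+3y-1}{4(1+y^2)},\qquad R=\frac{12y^2(1+y^2)}{(1+4y^2)^2},$$

$$F=P-(1-\vartheta)R,\qquad G=y(3+4P)+\frac{(1-\vartheta)R}{4y},$$

$$\varphi=-\frac F{4G},\qquad \Psi=\frac{3yG}{r^2(1+y^2)},\qquad \Gamma=\frac{yG}{(1+r^2)(1+y^2)}.$$

Since $P\ge-1/4$ and $\vartheta<1$, the functions $G,\Psi,\Gamma$ are positive. Direct substitution gives

$$1-ry=\frac1a,\qquad r+y=\frac{4y}a,\qquad \frac\Theta a=1+P,\qquad \frac{4yr}{a}=R. \tag{13}$$

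In Lemmas 3 and 5, $O(\xi^j)$ denotes $\xi^j$ times a function that is smooth in all parameters up to and including $\xi=0$. The same convention applies with $q$ in place of $\xi$.

**Lemma 3.** *Let $\mu=0$. For $\xi>0$ and $\mathbf w,\mathbf v\in\mathbb R^2$, consider the state*

$$\mathbf g_0=(\xi,\xi^2\mathbf w),\qquad \mathbf d_0=-(\xi D,\xi^2\mathbf v),\qquad D=1+\xi^2\mathbf w^T(\mathbf w-\mathbf v). \tag{14}$$

*Write $\mathbf v=c(-4y,1)$. Let $(\mathbf w,\mathbf v)$ range over a small neighborhood of a point at which*

$$c>0,\qquad y>0,\qquad \Theta(y)\ne1,\qquad (\mathbf v-\mathbf w)^TB\mathbf v\ne0.$$

*For small $\xi$, the next four iterations are regular and $\beta_1,\beta_2,\beta_3>0$. They lead to a state of the form (14) with the same $\xi$. Its parameters $\tilde{\mathbf w},\tilde{\mathbf v}$ are smooth up to $\xi=0$, and*

$$\tilde{\mathbf v}=c\,\Psi(y)\,\big(-4\varphi(y),1\big)+O(\xi). \tag{15}$$

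*If $\Theta>1$, then $k=4$ is a restart and $\tilde{\mathbf w}=\tilde{\mathbf v}$. If $\Theta<1$, it is not a restart, and $(\tilde{\mathbf v}-\tilde{\mathbf w})^TB\tilde{\mathbf v}\ne0$ at $\xi=0$.*

*Proof:* Replacing $(\xi,\mathbf w,\mathbf v)$ by $(t\xi,\mathbf w/t,\mathbf v/t)$ multiplies the state by $t$. After this smooth change of parameters we may assume that $c=\sqrt{1+y^2}/(3y)$. Introduce the orthonormal vectors

$$\mathbf e=\frac{(1,y)}{\sqrt{1+y^2}},\qquad \mathbf n=\frac{(y,-1)}{\sqrt{1+y^2}}.$$

Then

$$\mathbf v=-\frac{r\mathbf e+\mathbf n}r,\qquad B\mathbf e=a(\mathbf e-r\mathbf n),\qquad B(r\mathbf e+\mathbf n)=\frac4a\mathbf n .$$

*First iteration.* We have $\xi^2\alpha_0=1/(\mathbf v^TB\mathbf v)+O(\xi^2)$, so

$$\bar{\mathbf g}_1=-\frac{B\mathbf v}{\mathbf v^TB\mathbf v}+O(\xi^2)=r\mathbf n+O(\xi^2).$$

Also $\mathbf g_1^T\mathbf g_0=\xi^2\zeta+O(\xi^4)$, where $\zeta=(\mathbf v-\mathbf w)^TB\mathbf v/(\mathbf v^TB\mathbf v)\ne0$. Both $\gamma_0$ and $\|\mathbf d_0\|^2$ equal $\xi^2+O(\xi^4)$. Hence

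$$\xi^2\beta_1=r^2-r|\zeta|\xi+O(\xi^2),\qquad
\mathbf d_1=\big(-\xi^{-1}(r^2+O(\xi)),\ r^2\mathbf e+O(\xi)\big).$$

*Second iteration.* Now $\alpha_1=1/(ar^2)+O(\xi)$ and $\bar{\mathbf g}_2=\mathbf e+O(\xi)$. In (8) with $k=1$, the bracket equals $-r|\zeta|\xi+O(\xi^2)$. The factor $\beta_1\alpha_1/\alpha_0$ is smooth and positive at $\xi=0$. By (7), $\mathbf g_2^T\mathbf g_1$ is therefore $\xi$ times a negative smooth function. It follows that $N_2=1+O(\xi)$ and $\beta_2=\xi^2r^{-4}+O(\xi^3)$. Using (1) and (6),

$$\mathbf d_2=\big(-\xi(1+r^{-2}+O(\xi)),\ -\mathbf e+O(\xi)\big),\qquad
\|\mathbf d_2\|^2=\gamma_2\big(1+\xi^2r^{-4}+O(\xi^3)\big).$$

*Third iteration.* Here $\alpha_2=1/a+O(\xi)$ and $\bar{\mathbf g}_3=r\mathbf n+O(\xi)$. Thus $\mathbf g_3^T\mathbf d_1=-r^2+O(\xi)$, and (7) gives

$$\mathbf g_3^T\mathbf g_2=-\xi^2r^{-2}+O(\xi^3).$$

Therefore $N_3=\gamma_3-(1+r)\xi^2r^{-2}+O(\xi^3)$. Since $\gamma_3=r^2+O(\xi)$,

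$$\beta_3\gamma_2-\gamma_3+\mathbf g_3^T\mathbf g_2=-(3+r)\xi^2r^{-2}+O(\xi^3). \tag{16}$$

In addition, $\beta_3=r^2+O(\xi)$ and $\mathbf d_3=\big(O(\xi),\,-r(r\mathbf e+\mathbf n)+O(\xi)\big)$.

*Fourth iteration.* We have $\alpha_3=a/4+O(\xi)$. From (7), (8) and (16),

$$\mathbf g_4^T\mathbf d_2=-\xi^2\Theta r^{-2}+O(\xi^3),\qquad \mathbf g_4^T\mathbf g_3=-\xi^2\Theta+O(\xi^3).$$

The first component of $\mathbf g_4$ is $\xi$. These are thus two linear equations for $\bar{\mathbf g}_4$, with coefficient vectors $-\mathbf e+O(\xi)$ and $r\mathbf n+O(\xi)$. Their solution is $\bar{\mathbf g}_4=\xi^2\tilde{\mathbf w}$, where

$$\tilde{\mathbf w}=\frac{\Theta-1-r^2}{r^2}\,\mathbf e-\frac{1+\Theta}r\,\mathbf n+O(\xi).$$

Consequently $N_4=\xi^2(1-\Theta+O(\xi))$, and $k=4$ is a restart exactly when $\Theta>1$. In both cases $\beta_4=\xi^2\vartheta r^{-2}+O(\xi^3)$, so

$$\tilde{\mathbf v}=\tilde{\mathbf w}+\frac\vartheta r(r\mathbf e+\mathbf n)+O(\xi)=\frac{X\mathbf e+Y\mathbf n}{r^2}+O(\xi),$$

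$$X=\Theta-1-(1-\vartheta)r^2,\qquad Y=-r(1+\Theta-\vartheta).$$

By (13), $X+yY=F$ and $yX-Y=G$. Hence $\tilde{\mathbf v}=(F,G)/(r^2\sqrt{1+y^2})+O(\xi)$, which is (15) for our value of $c$. The general case follows by scaling.

If $\Theta<1$, then at $\xi=0$ we have $(\tilde{\mathbf v}-\tilde{\mathbf w})^TB\tilde{\mathbf v}=4\vartheta Y/(ar^3)\ne0$. The expansions above also show that the run is regular. ■

The construction needs a simple zero of $\varphi$ and a nondegenerate preimage of that zero.

**Lemma 4.** *There are $y_+\in(3/4,4/5)$ and $y_-\in(0,1/40)$ such that*

$$\varphi(y_+)=0,\qquad \varphi(y_-)=y_+,\qquad \varphi'(y_\pm)\ne0,\qquad \Theta(y_-)<1<\Theta(y_+).$$

*The numbers $\Gamma_+=\Gamma(y_+)$ and $\Gamma_-=\Gamma(y_-)\Psi(y_+)$ satisfy $\Gamma_+>3/2$ and $0<\Gamma_-<1/20$.*

*Proof:* We use

$$P'=\frac{3+18y-3y^2}{4(1+y^2)^2},\qquad R'=\frac{24y(1-2y^2)}{(1+4y^2)^3}.$$

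- Case 1: $3/4\le y\le4/5$. Here $a>2$, so $\Theta>3$ and $F=P-R$. Also $P'>0>R'$, so $F'>0$. Since

$$F(3/4)=\frac{23}{25}-\frac{675}{676}<0<\frac{163}{164}-\frac{7872}{7921}=F(4/5),$$

there is a simple zero $y_+$. At this zero, $23/25\le P=R<1$, and hence $6.68\,y_+\le G<6$. Moreover $2/3<r\le3/4$. Therefore

$$\Gamma_+\ge6.68\cdot\frac9{25}\cdot\frac{16}{25}>\frac32,\qquad \Psi(y_+)<3\cdot6\cdot\frac12\cdot\frac94<21 .$$

- Case 2: $0<y\le1/40$. Here

$$0<r\le0.075,\qquad 2.9\le r'\le3,\qquad 1\le a\le1.002,\qquad 0\le a'\le0.15 .$$

These bounds give $3/4\le\Theta<0.78$ and $0\le\Theta'<1$, and then $0<\vartheta\le1/4$ and $-2<\vartheta'\le0$. Also $P'\ge3/4$, $0\le R'\le0.6$ and $R\le0.0075$. Thus

$$F'=P'-(1-\vartheta)R'+\vartheta'R\ge0.75-0.6-0.015>0,$$

and $-1/4\le F\le P<0$.

In $G=y(3+4P)+(1-\vartheta)r/a$, the first term has a positive derivative. The factors $1-\vartheta$ and $r/a$ are positive and nondecreasing. So $G'>0$, and therefore $\varphi'<0$.

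As $y\to0$ we have $F\to-1/4$ and $G\to0$, so $\varphi\to\infty$. At $y=1/40$ we have $G\ge2y+\frac34\cdot2.9y>1/10$, so $\varphi<5/8<y_+$. This gives $y_-$.

Finally, $G(y_-)=-F(y_-)/(4y_+)\le1/12$. Hence $\Gamma(y_-)\le1/480$ and $\Gamma_-<21/480<1/20$. ■

For $q>0$, let $S(y,q)$ denote the restart state with gradient

$$\mathbf g=\big(1,\ \tfrac43yq^3,\ q\big).$$

The next lemma gives two ways of returning to a state of this kind.

**Lemma 5.** *Let $\mu=0$ and $s\in\{+,-\}$. There are a compact interval $J_s\subset(0,1)$ with $y_s$ in its interior, and a number $q_0>0$, with the following property. For $y\in J_s$ and $0<q\le q_0$, the run from $S(y,q)$ has its next two restarts at $k=3,9$ if $s=+$, and at $k=3,13$ if $s=-$. It is regular up to the second of them, where the gradient is $(1,qv_1,qv_2)$ up to signs. The functions $v_1,v_2$ are smooth on $J_s\times[0,q_0]$, and*

$$v_1(y_s,0)=0,\qquad \partial_yv_1(y_s,0)\ne0,\qquad v_2(y_s,0)=\Gamma_s .$$

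*Proof:* We have $\alpha_0=(1+O(q^2))/(4q^2)$. By (5) and (12),

$$\mathbf g_1=\big(1,\ O(q),\ -q^{-1}+O(q)\big),\qquad \mathbf g_2=\Big(1,\ -\frac1{yq^3},\ \frac1{3q}\Big).$$

Thus $1-m=q^2(1+O(q^2))$ and $m(1-m)b_2=(1+O(q^2))/(yq)^2>1$. By Lemma 2, $k=3$ is a restart and

$$q\,\mathbf g_3=\big(q,\ y^{-1}+O(q^2),\ -1+O(q^2)\big).$$

Multiply the state by $q$, reverse the sign of the third coordinate, and apply Lemma 2 again. The new value of $b_1$ is $r(y)^2+O(q^2)$. By (12), the state at $k=5$ has the form (14) with $\xi=q$ and

$$\mathbf w=\tfrac13(-4y,1)+O(q^2),\qquad \mathbf v=\Big(\frac{r^2}{1+r^2}+O(q^2)\Big)\mathbf w .$$

At $q=0$, the vector $\mathbf v-\mathbf w$ is a nonzero multiple of $\mathbf v$. Lemma 3 therefore applies with $c=r^2/(3(1+r^2))$. At $k=9$ it gives

$$\mathbf v=\Gamma(y)\big(-4\varphi(y),1\big)+O(q).$$

For $y$ near $y_+$ this is a restart, and the claim follows from Lemma 4.

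For $y$ near $y_-$ it is not a restart, and the hypotheses of Lemma 3 hold once more, with $\varphi(y)$ near $y_+$. We obtain a restart at $k=13$ with

$$\mathbf v=\Gamma(y)\Psi(\varphi(y))\big(-4\varphi(\varphi(y)),1\big)+O(q).$$

The claim again follows from Lemma 4. ■

### C. The Lower Bound and Chaotic Behavior

We call the two runs in Lemma 5 *loop $+$* and *loop $-$*. Each ends at a state $S(\tilde y,\tilde q)$. We use the coordinates $(y,\ell)$, where $\ell=\ln q$, and put

$$H=1+\max_s|\ln\Gamma_s|.$$

Given $\ell_0<0$, a *curve* is the graph of a $C^1$ function $\ell:[-1,1]\to\mathbb R$ with $|\ell'|\le1/100$. Its *height* is $\ell(0)$. The curve is *admissible* if its height lies in $[\ell_0-3H,\ell_0]$. On admissible curves, $q$ belongs to

$$Q=[e^{\ell_0-3H-1},e^{\ell_0+1}].$$

We say that a loop *stretches* a curve over a closed interval $I$ if it maps the part of the curve above $I$ diffeomorphically onto an entire curve, with $|d\tilde y/dy|\ge2$.

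The following lemma shows that both loops survive for small $\mu>0$ and make very little progress.

**Lemma 6.** *There are $\ell_0<-1$, $C>0$ and disjoint intervals $J_\pm$ as in Lemma 5 such that the following holds for all sufficiently small $\mu>0$. Loop $s$ stretches every admissible curve over some interval $I_s\subset J_s$. Loop $+$ raises the height, and loop $-$ lowers it, by an amount in $[1/3,H]$. Every iteration of either loop satisfies*

$$f(\mathbf x_{k+1})\ge(1-C/\kappa)f(\mathbf x_k)>0. \tag{17}$$

*Proof:* First let $\mu=0$. Loop $s$ is the map

$$\tilde y=q^{-2}\Phi(y,q),\qquad \tilde\ell=\ell+\ln v_2(y,q),\qquad \Phi=\frac{3v_1}{4v_2^3}.$$

By Lemma 5, $\Phi(y_s,0)=0$ and $\partial_y\Phi(y_s,0)\ne0$. Shrink $J_s$, and then $q_0$, so that on $J_s\times[0,q_0]$, for some $c_1>0$,

$$|\partial_y\Phi|\ge2c_1,\qquad |q\,\partial_q\Phi-2\Phi|\le c_1,\qquad |\ln(v_2/\Gamma_s)|\le\tfrac1{100}.$$

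We may also arrange that $J_+\cap J_-=\emptyset$, and that at the two ends of $J_s$ the function $\Phi$ has opposite signs and $|\Phi|\ge c_2>0$. Along any curve in this region,

$$\Big|\frac{d\tilde y}{dy}\Big|=q^{-2}\big|\partial_y\Phi+(q\,\partial_q\Phi-2\Phi)\ell'\big|\ge c_1q^{-2},\qquad \Big|\frac{d\tilde\ell}{dy}\Big|\le c_3,$$

for a constant $c_3$.

Now fix $\ell_0<-1$ so that all $q\in Q$ satisfy

$$q\le q_0,\qquad c_1q^{-2}\ge\max\{4,200c_3\},\qquad c_2q^{-2}\ge2 .$$

The runs are regular on the compact set $J_s\times Q$. Hence they persist for small $\mu$, and the loop maps converge in $C^1$ as $\mu\to0$. For small $\mu$, along every admissible curve over $J_s$, we obtain

$$\Big|\frac{d\tilde y}{dy}\Big|\ge2,\qquad \Big|\frac{d\tilde\ell}{d\tilde y}\Big|\le\frac1{100},\qquad |\tilde\ell-\ell-\ln\Gamma_s|\le\frac2{100}.$$

Moreover, $\tilde y$ runs from one side of $[-1,1]$ to the other. This proves the stretching. The height changes by $\ln\Gamma_s$ with an error of at most $3/100$, so the claim about heights follows from Lemma 4.

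By the same compactness, $\alpha_k\gamma_k\le c_4$ throughout both loops, with $c_4$ independent of small $\mu$. The first component of $\mathbf g_k$ stays above $1/2$. Hence

$$f(\mathbf x_k)-f(\mathbf x_{k+1})=\tfrac12\alpha_k\gamma_k\le\tfrac12c_4,\qquad f(\mathbf x_k)=\tfrac12\mathbf g_k^TA^{-1}\mathbf g_k\ge\frac1{8\mu}.$$

This gives (17) with $C=16c_4$. ■

From here on, $\ell_0$, $Q$ and $C$ are fixed. At $y=0$ the gradient lies in a two-dimensional invariant subspace, so for $\mu>0$ the method terminates in two iterations. Near $y=0$ there is a third, fast loop.

**Lemma 7.** *There is $T>0$ such that the following holds for all sufficiently small $\mu>0$. For $q\in Q$ and $0<|y|\le T\mu^2$, the run from $S(y,q)$ is regular for six iterations and has its next two restarts at $k=3,6$. Call this run loop $0$.*

*Its map $(y,q)\mapsto(\tilde y,\tilde q)$ extends smoothly to $y=0$, where it is the identity. It stretches every admissible curve over an interval $I_0\subset[-T\mu^2,T\mu^2]$ containing $0$, and it preserves the height. On $I_0$,*

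$$2|y|\le|\tilde y|\le\mu^{-2}|y|,\qquad \frac{f(\mathbf x_6)}{f(\mathbf x_0)}\le\tilde y^2\quad(y\ne0). \tag{18}$$

*Proof:* Consider first a restart with $\mathbf g_0=(1,\mu z,q)$, where $z\ne0$ is bounded and $q$ lies in a compact subset of $(0,\infty)$. By (9), $\omega=\mu z^2\Omega$ and

$$\mathbf g_2=\Omega\Big(\frac{\mu z^2}{\chi_1},\frac z{\chi_2},\frac{\mu z^2}{q\chi_3}\Big),\qquad
\frac1\Omega=\frac4{\chi_2^2}+\mu z^2\Big(\frac4{\chi_1^2}+\frac{\mu}{q^2\chi_3^2}\Big).$$

Also

$$\mathbf g_1=\big(1-\mu\alpha_0,\ \mu z(1-\alpha_0),\ q(1-4\alpha_0)\big).$$

These expressions are smooth in $(z,q,\mu)$, including at $z=0$ and at $\mu=0$. At $\mu=0$ their values are

$$\mathbf g_1=(1,0,-1/q),\qquad \mathbf g_2=(0,-3z/4,0),\qquad b_1=q^{-2}.$$

The first component of $\mathbf g_2-\mathbf g_1=\alpha_1A\mathbf d_1$ gives $\mu\alpha_1=1/(1+b_1)+O(\mu)$. The first term of (11) is therefore of order $1/\mu$, and $k=3$ is a restart. By (10), up to scaling and signs,

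$$\mathbf g_3=\big(1,\ zU(z,q,\mu),\ V(z,q,\mu)\big),$$

where $U$ and $V$ are smooth and

$$U(z,q,0)=\frac{3q^2}{4(1+q^2)},\qquad V(z,q,0)=V(0,q,\mu)=\frac1q .$$

The value $V(0,q,\mu)$ follows from $\mathbf g_1^T\mathbf g_0=0$.

Now put $y=\mu^2t$, with $t$ bounded, and apply this twice. The first application has $z=\frac43\mu tq^3$, and the second has $z=\frac43tq^3U$. Thus $(\tilde y,\tilde q)$ is smooth in $(t,q,\mu)$. It equals $(0,q)$ at $t=0$, and at $\mu=0$ it equals

$$\big(tK(q),\,q\big),\qquad K(q)=\frac{9q^2}{16(1+q^2)^2}\le\frac9{64}.$$

Take $T=2/\min_QK$. Along an admissible curve, for $|t|\le T$,

$$\frac{d\tilde y}{dt}=K(q)+O(\mu),\qquad \frac{d\tilde\ell}{dt}=O(\mu).$$

For small $\mu$, this proves the stretching, the first part of (18), and $|t|\le T|\tilde y|$. The height is preserved because the points with $y=0$ are fixed.

Finally, Lemma 2 and $2f(\mathbf x_0)\ge1/\mu$ give, with $z=\frac43\mu tq^3$,

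$$\frac{f(\mathbf x_6)}{f(\mathbf x_0)}\le\frac{f(\mathbf x_2)}{f(\mathbf x_0)}\le\frac{\mu z^2\Omega}4=O(\mu^3)\,\tilde y^2\le\tilde y^2. \qquad ■$$

We can now prove the main result.

**Theorem 2.** *There are constants $C>0$, $\kappa_0\ge2C$ and $q_*\in(0,1/2)$ with the following property. Let $\kappa\ge\kappa_0$, and apply Algorithm 1 to*

$$f(\mathbf x)=\frac12\Big(\frac4\kappa x_1^2+x_2^2+4x_3^2\Big).$$

*The segment*

$$\Sigma=\big\{(\kappa/4,\ \tfrac43yq_*^3,\ q_*/4):\ |y|\le1\big\}$$

*contains a Cantor set $\Lambda$ such that the following statements hold.*

*(a) From every $\mathbf x_0\in\Lambda$, inequality (17) holds for all $k\ge0$.*

*(b) For every $\mathbf x^*\in\Lambda$ and every integer $n\ge0$, there is $\mathbf x_0\in\Sigma$ with $\|\mathbf x_0-\mathbf x^*\|\le2^{-n}$ from which the minimizer is reached in at most $13n+2$ iterations.*

*(c) For every $\rho\in(0,1-C/\kappa]$ there is $M=M(\kappa,\rho)$ with the following property. Let $\mathbf x^*\in\Lambda$, let $n\ge0$, and let $(\tau_k)$ be any sequence with*

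$$\tau_0=1,\qquad \rho\le\tau_{k+1}/\tau_k\le1-C/\kappa .$$

*Then there are $k_0\le13n$ and $\mathbf x_0\in\Sigma$ with $\|\mathbf x_0-\mathbf x^*\|\le2^{-n}$ such that*

$$\frac{\tau_k}M\le\frac{f(\mathbf x_{k_0+k})}{f(\mathbf x_{k_0})}\le M\tau_k\qquad\text{for all }k\ge0. \tag{19}$$

*(d) For every infinite set $\mathcal I$ of positive integers there is $\mathbf x_0\in\Sigma$ whose restart indices $0=t_0<t_1<\cdots$ satisfy $t_{2i}-t_{2i-1}\in\{6,10\}$ for $i\in\mathcal I$, and $t_{2i}-t_{2i-1}=3$ for $i\notin\mathcal I$.*

*Proof:* Take $C$ from Lemma 6 and $q_*=e^{\ell_0}$. Choose $\kappa_0\ge2C$ so large that Lemmas 6 and 7 apply with $\mu=4/\kappa$, and that $T\mu^2<\min J_-$. The starting points in $\Sigma$ give the states $S(y,q_*)$, which form an admissible curve of height $\ell_0$.

On an admissible curve, we allow the letter $0$ always. We allow $+$ when the height is at most $\ell_0-H$, and $-$ when it is at least $\ell_0-2H$. At least one of $+$ and $-$ is always allowed. By Lemmas 6 and 7, the loop of an allowed letter produces another admissible curve.

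Each allowed word $W$ of length $n$ thus determines a closed interval $I_W\subset[-1,1]$, which its loops map diffeomorphically onto an admissible curve. These intervals are nested, and $|I_W|\le2^{1-n}$. The corresponding part of $\Sigma$ has length at most $2^{-n}$. Different words of equal length give disjoint intervals.

An infinite allowed word therefore determines one starting point. If the word has infinitely many letters $\pm$, its orbit never meets $y=0$, because such points are fixed by loop $0$ and lie outside $J_\pm$. The method then runs forever and performs exactly the prescribed loops.

*Part (a).* Let $\Lambda$ consist of the points given by infinite allowed words in $+$ and $-$. It is compact and totally disconnected.

Outside $[\ell_0-2H,\ell_0-H]$, the only allowed sign moves the height towards this interval by an amount in $[1/3,H]$. So the height enters this interval infinitely often, and there both signs are allowed. Hence $\Lambda$ has no isolated point and is a Cantor set. Inequality (17) follows from Lemma 6.

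*Part (b).* Let $W_0$ consist of the first $n$ letters of the word of $\mathbf x^*$. Its loops take $k_0\le13n$ iterations. Choose the point of $I_{W_0}$ that they send to $y=0$. Two more iterations reach the minimizer.

*Part (c).* Choose $j\ge1$ with $2^{-j(j-1)}\le\rho^{6j+13}$. We extend $W_0$ by blocks of two kinds. A *slow block* is one allowed letter $\pm$. A *fast block* is $j$ letters $0$ followed by an allowed letter $\pm$.

By (17), the ratio of function values over a slow block is at least the corresponding ratio of $(\tau_k)$.

In a fast block, (18) shows that $|\tilde y|\le2^{-(j-i)}$ after the $i$th letter $0$. The function value is therefore multiplied by at most

$$\prod_{i=1}^j4^{-(j-i)}=2^{-j(j-1)}\le\rho^{6j+13}.$$

The block has at most $6j+13$ iterations, so this is at most the corresponding ratio of $(\tau_k)$.

By (18) again, every loop $0$ in a fast block starts with $|y|\ge\eta$, where $\eta=\mu^{2j}\min J_-$. All loops in all blocks thus start in the compact rectangles

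$$J_\pm\times Q,\qquad [\eta,T\mu^2]\times Q,\qquad [-T\mu^2,-\eta]\times Q .$$

On each rectangle, the logarithm of the ratio of final to initial function value is smooth. It is therefore bounded and Lipschitz in $(y,\ell)$, with constants depending only on $\kappa$ and $\rho$.

Let $W$ be $W_0$ followed by finitely many blocks, which take $k$ iterations in total. On $I_W$ define

$$\Delta_W=\ln\frac{f(\mathbf x_{k_0+k})}{\tau_k\,f(\mathbf x_{k_0})}.$$

At the start of the $i$th loop from the end of $W$, the image of $I_W$ is an arc of a curve with $y$-length at most $2^{1-i}$. Summing the Lipschitz bounds over the loops after $W_0$ shows that the oscillation of $\Delta_W$ on $I_W$ is at most a constant $D_1$.

There is also a constant $D_2$ such that, at each point, appending a slow block changes $\Delta_W$ by an amount in $[0,D_2]$, and appending a fast block changes it by an amount in $[-D_2,0]$. Both constants depend only on $\kappa$ and $\rho$.

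Start from $\Delta_{W_0}=0$. Append a slow block if $\Delta_W\le0$ throughout $I_W$, and a fast block otherwise. We claim that $|\Delta_W|\le D_1+D_2$ at every stage.

- Case 1: a slow block is appended. The new value is at least the old value, and is at most $D_2$.
- Case 2: a fast block is appended. The old value is at least $-D_1$ throughout $I_W$. The new value is thus at least $-D_1-D_2$, and is at most the old value.

The claim follows by induction. The point given by the resulting infinite word satisfies (19) at the ends of all blocks. Within a block, both $f(\mathbf x_{k_0+k})$ and $\tau_k$ are monotone and change by bounded factors. Enlarging $M$ gives (19) for all $k$.

*Part (d).* Use an allowed letter $\pm$ in position $i$ when $i\in\mathcal I$, and the letter $0$ otherwise. The gaps between restarts are $(3,6)$ in loop $+$, $(3,10)$ in loop $-$, and $(3,3)$ in loop $0$. ■

The last result states the consequences for the convergence theorems of [1].

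**Corollary 1.** *Let $f$, $\kappa$ and $\Lambda$ be as in Theorem 2.*

*(i) From any $\mathbf x_0\in\Lambda$ we have $\|\mathbf g_0\|\le2$, and at least $(\kappa/C)\ln(1/\epsilon)$ iterations are needed to reach $\|\mathbf g_k\|\le\epsilon<1$.*

*(ii) Every neighborhood of every point of $\Lambda$ contains, for each $\rho\in[0,1-C/\kappa]$, a starting point with $\lim f(\mathbf x_k)^{1/k}=\rho$. It also contains starting points for which this limit does not exist.*

*(iii) All these runs satisfy the strong Wolfe conditions (3) whenever $\delta\le1/2$. In particular, they do so for all $0<\delta<\sigma<1/8$.*

*Proof:* For (i), the bound on $\mathbf g_0$ follows from $q_*<1/2$. Since $2\mu f(\mathbf x_0)\ge1$ and $C/\kappa\le1/2$, Theorem 2(a) gives

$$\gamma_k\ge2\mu f(\mathbf x_k)\ge(1-C/\kappa)^k\ge e^{-2Ck/\kappa}.$$

For (ii), use Theorem 2(b) when $\rho=0$, with the iterates kept constant after termination. For $\rho>0$, use Theorem 2(c) with $\tau_k=\rho^k$. To prevent convergence of $f(\mathbf x_k)^{1/k}$, let $\tau_{k+1}/\tau_k$ alternate between $1/4$ and $1/2$ on stretches of rapidly growing length.

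For (iii), an exact step on a quadratic has $\mathbf g_{k+1}^T\mathbf d_k=0$ and $f(\mathbf x_{k+1})=f(\mathbf x_k)+\frac12\alpha_k\mathbf g_k^T\mathbf d_k$. ■

The example extends to every dimension above three: append eigenvalues in $[4/\kappa,4]$ and start with zero in the new coordinates. It has no analogue in two variables, where the method terminates on every strongly convex quadratic within two iterations.

## IV. Numerical Remarks

Nothing in this section is used in the proofs, and we report no new computer experiments. The constants of Lemma 4 are approximately

$$y_+\approx0.80,\qquad y_-\approx0.017,\qquad \Gamma_+\approx1.98,\qquad \Gamma_-\approx0.024 .$$

Thus loop $+$ roughly doubles $q$, and loop $-$ divides it by about forty.

The question studied here was suggested by the tables of [1]. They compare the exact line search with a nearly exact strong Wolfe search, for which $\sigma=0.001$. Table I reproduces six entries for convex quadratics.

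TABLE I: Iteration counts reported in [1] (exact / strong Wolfe).

| Problem in [1] | Function | Dimension | MMSIS | RMIL |
|---|---|---|---|---|
| 75 | POWER | 10 | 102 / 97 | 123 / 123 |
| 76 | POWER | 10 | 129 / 104 | 139 / 139 |
| 77 | Quadratic QF1 | 50 | 69 / 71 | 69 / 69 |
| 78 | Quadratic QF1 | 50 | 85 / 74 | 78 / 78 |
| 97 | Sum Squares | 50 | 49 / 53 | 46 / 46 |
| 98 | Sum Squares | 50 | 80 / 72 | 81 / 81 |

In each row the MMSIS count changes, while the RMIL count does not. This is only a hint of sensitivity. Other methods also vary in some of these rows, and so does RMIL on the larger Problems 79 and 80. Theorem 2 shows that MMSIS can be sensitive even without rounding or line search errors.

## V. Conclusion

Under the exact line search, the global convergence of MMSIS improves to the linear factor $1-1/(2\kappa)$ on smooth strongly convex functions. The dependence on $\kappa$ cannot be improved, even for quadratics in three variables. For each sufficiently large $\kappa$, one such quadratic exhibits finite termination, every linear rate up to $1-C/\kappa$, and runs with no asymptotic rate, all arbitrarily near each point of a Cantor set of slow starting points. We have not computed $C$ or $\kappa_0$, and the behavior from typical starting points remains open.
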